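\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Arithmetic Limits to the Accuracy of the Model Based Bootstrap for Current Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately one can estimate the sampling distribution of the nonparametric maximum likelihood estimator of $F(t_0)$ from current status data. Near $t_0$, we assume that $F$ has H\"older smoothness $\beta>1$ and a positive density, and that the observation times have a positive Lipschitz density. The best polynomial rate for the local minimax risk, in the Kolmogorov or the L\'evy metric, has exponent $\min\{(\beta-1)/(2\beta+1),\,1/3+1/(3\mu)\}$, where $\mu$ is the irrationality exponent of the number $F(t_0)$ and $\mu=\infty$ for rationals. The smoothed bootstrap of Sen and Xu attains this exponent when its kernel and bandwidth are matched to $\beta$. If $\beta>4$ and $F(t_0)$ is rational, the risk has exact order $n^{-1/3}$, and the bootstrap also attains the minimax constant in the Kolmogorov metric. For almost every value of $F(t_0)$ the exponent instead approaches $1/2$ as $\beta$ grows. The obstruction comes from a local limit theorem: the estimator equals a nearby fraction with small denominator $q$ with probability of order $n^{-1/3}/q$.
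\end{abstract}

\section{Introduction}\label{Intro}

Current status data are the simplest kind of interval censored data. Each subject is examined once, and the examination shows only whether an event, such as an infection, has already happened. Let the event time $X\sim F$ and the examination time $T\sim G$ be independent. The sample consists of $n$ independent copies $(T_i,\Delta_i)$ of $(T,\mathbf 1_{X\le T})$. The nonparametric maximum likelihood estimator (NPMLE) $\tilde F_n$ is the isotonic regression of the $\Delta_i$ on the $T_i$, extended as a right continuous step function. If $F$ and $G$ have positive continuous densities $f$ and $g$ near $t_0$, then
\begin{equation}\label{limit}
\gamma_n:=n^{1/3}\{\tilde F_n(t_0)-F(t_0)\}\to\kappa\mathbb C
\end{equation}
in distribution \citep{GW92}. Here $\mathbb C$ has Chernoff's distribution and
\begin{equation}\label{par}
\kappa=(4\sigma^2\lambda)^{1/3},\qquad \sigma^2=F(t_0)\{1-F(t_0)\},\qquad\lambda=f(t_0)/g(t_0).
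\end{equation}

Resampling the pairs does not reproduce this limit \citep{AH05}. \cite{SX13} studied the model based bootstrap, which keeps the $T_i$ and draws new indicators from an estimate of $F$. They found that it fails when the estimate is $\tilde F_n$, and proved that it is consistent when the estimate is the smoothed NPMLE (SMLE) of \cite{GJW10}. For parallel results on the Grenander estimator see \cite{K08} and \cite{SBW10}. Other consistent schemes for cube root problems have since been given by \cite{CJN20,CJN24} and \cite{TYDH26}.

Less is known about accuracy. For isotonic regression with independent and identically distributed errors, \cite{HK22} bounded the error of the Chernoff approximation by $n^{-1/3}$ times a power of $\log n$. We know of no published bound of smaller order for a bootstrap approximation to the law of $\gamma_n$, and of no published lower bound that covers all resampling schemes.

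In this paper we find how far the consistency theorem of Sen and Xu can be strengthened. Suppose that, near $t_0$, $F$ has smoothness $\beta>1$ and $g$ is Lipschitz. There are two obstructions. The first is expected: the law of $\gamma_n$ depends on $f(t_0)$, which can be estimated only at the rate $n^{-(\beta-1)/(2\beta+1)}$. The second comes from the binary responses. The NPMLE is always a fraction, and it favours fractions with small denominators. The corresponding atoms of $\gamma_n$ have locations that depend on $F(t_0)$, and no procedure can place them correctly. Their size depends on how well $F(t_0)$ is approximated by fractions.

We show that these two obstructions determine the optimal exponent, and that a suitably tuned SMLE bootstrap attains it. For $\beta>4$ its error has exact order $n^{-1/3}$ when $F(t_0)$ is rational, and is polynomially smaller for almost every value of $F(t_0)$. In the latter case it reaches an order of accuracy that the limit \eqref{limit} does not have in general, even when $\kappa$ is known.

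Lattice effects of this kind are classical for sums. \cite{S81} showed that the bootstrap of a mean loses its second order accuracy on a lattice. \cite{DH13} and \cite{B18} related the error of Edgeworth expansions for discrete sums to Diophantine approximation, and the former also treated the bootstrap. The rationality of binary isotonic fits was used by \cite{D23} and \cite{R26} to bound the number of fitted values. \cite{HDR89} obtained rates near $n^{-1/2}$ from a smoothed bootstrap for the variance of a sample quantile.

The NPMLE has no linear approximation, so the Fourier methods for sums do not apply to it directly. Its distribution is determined by the difference of the maxima of two inhomogeneous random walks. Our main step shows that the law of each maximum is almost unchanged by adding an independent ladder height. The two ladder heights give the two Wiener--Hopf factors of a single Bernoulli step, and this controls the characteristic function of the difference at every frequency.

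Section~\ref{Atoms} describes the atoms of the NPMLE and Section~\ref{Lower} gives the lower bound. Section~\ref{Upper} treats the smoothed bootstrap, and Section~\ref{Comp} compares it with the limit law and gives an example. All proofs are in the Appendix.

\section{Current status model}\label{CS}

Fix an interval $I=[t_0-\eta,t_0+\eta]\subset(0,\infty)$. Throughout, $G$ is a fixed continuous distribution function with a positive Lipschitz density on $I$. For $\beta>1$, let $\mathcal F(\beta,L)$ be the class of distribution functions that have H\"older norm of order $\beta$ at most $L$ on $I$ and satisfy $f\ge1/L$ on $I$. This norm is the sum of the supremum norms of the derivatives of orders $0,\dots,m=\lceil\beta\rceil-1$ and the $(\beta-m)$-H\"older constant of the last one. Positive constants $c,C$ do not depend on $n$ or on $F$ in the class, and may change from line to line. All statements are for sufficiently large $n$.

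The model based bootstrap fixes $\mathbf T=(T_1,\dots,T_n)$. Its natural target is therefore
$$H_n(x)=H_{n,F}(x)=P_F(\gamma_n\le x\mid\mathbf T).$$
We also treat the unconditional distribution function $\bar H_n=EH_n$. We write $\|\cdot\|$ for the supremum norm, $d_K$ for the Kolmogorov metric and $d_L\le d_K$ for the L\'evy metric. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. Finally, put
$$r_n=n^{-(\beta-1)/(2\beta+1)},\qquad Q(a,v)=\min\{q\ge1:\ |a-b/q|\le v\text{ for some }b\in\mathbb Z\}.$$

\subsection{Atoms of the NPMLE}\label{Atoms}

Let $W_+$ and $W_-$ be independent standard Brownian motions, and set
\begin{equation}\label{wdef}
\mathcal M_\pm=\sup_{t\ge0}\{\sigma W_\pm(t)\pm xt-\lambda t^2/2\},\qquad w(x)=\int_0^\infty\rho_+(y)\rho_-(y)\,dy,
\end{equation}
where $\rho_\pm$ is the density of $\mathcal M_\pm$. Lemma~\ref{BM} shows that $w$ is finite, positive and continuous in $(x,\sigma,\lambda)$.

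\begin{theorem}\label{thmatom}
Fix $B>0$. There are events $\Omega_n$, determined by $\mathbf T$ and with negligible $P(\Omega_n^c)$, on which the following holds. For every $F\in\mathcal F(\beta,L)$ and every reduced fraction $b/q$ with $x=n^{1/3}\{b/q-F(t_0)\}\in[-B,B]$,
$$P\{\tilde F_n(t_0)=b/q\mid\mathbf T\}=\frac{w(x)+O(n^{-c})}{q\,n^{1/3}}+O\{n^{-2/3}(\log n)^C\},$$
uniformly in $F$, $b$ and $q$.
\end{theorem}

The first term dominates for all $q$ up to $n^{1/3}$ divided by a power of $\log n$.

\subsection{A lower bound for all procedures}\label{Lower}

Fix $F_0\in\mathcal F(\beta,L)$ and consider the shrinking neighbourhood
$$\mathcal N_n=\{F\in\mathcal F(\beta,2L):\ \|F-F_0\|\le n^{-\beta/(2\beta+1)}\}.$$
The local minimax risk in a metric $d$ is
$$R_n(d)=\inf_{\hat H}\ \sup_{F\in\mathcal N_n}E_F\,d(\hat H,H_{n,F}).$$
The infimum is over all distribution functions computed from the data, and these may use $G$ and $F_0$. Every bootstrap, subsampling or plug-in method is included.

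\begin{theorem}\label{thmlower}
For $d=d_L$, and hence for $d=d_K$,
$$R_n(d)\ge c\left\{r_n+\frac{n^{-1/3}}{Q(F_0(t_0),n^{-1/3})}\right\}.$$
The same bound holds when the target is $\bar H_n$.
\end{theorem}

\subsection{Accuracy of the smoothed bootstrap}\label{Upper}

Let $K$ be a kernel that vanishes outside $[-1,1]$, has a Lipschitz derivative, integrates to one, and satisfies $\int s^jK(s)\,ds=0$ for all integers $1\le j<\beta-1$. Take $h=n^{-1/(2\beta+1)}$ and $K_h=h^{-1}K(\cdot/h)$. The SMLE is
$$\check F_n(t)=\int K_h(t-s)\tilde F_n(s)\,ds.$$
Since $K$ may take negative values, let $F_n(t)$ be $\max_{[t_0,t]}\check F_n$ for $t\ge t_0$ and $\min_{[t,t_0]}\check F_n$ for $t\le t_0$, truncated to $[0,1]$. If $K\ge0$, then $F_n=\check F_n$. As in \cite{SX13}, draw independent $\Delta_i^*\sim\mbox{Bernoulli}(F_n(T_i))$ and compute their NPMLE $\tilde F_n^*$. Let $H_n^*$ be the distribution function of $n^{1/3}\{\tilde F_n^*(t_0)-F_n(t_0)\}$ given the data.

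\begin{theorem}\label{thmupper}
(i) For every $F\in\mathcal F(\beta,L)$,
$$E_F\|H_n^*-H_n\|\le C(\log n)^C\left\{r_n+\frac{n^{-1/3}}{Q(F(t_0),\,3n^{-1/3}\log n)}\right\}.$$
(ii) Let $\hat G$ be a continuous distribution function computed from the data. Suppose that, with probability $1-O(1/n)$, it has a density within $C(\log n)^Cr_n$ of $g$ on a fixed neighbourhood of $t_0$. If the bootstrap observation times are drawn from $\hat G$, then the resulting approximation to $\bar H_n$ satisfies the same bound.
\end{theorem}

A kernel estimator supplies $\hat G$ when $g$ also has smoothness $\beta-1$ on $I$.

The \emph{irrationality exponent} $\mu(a)$ is the supremum of the $\mu$ for which $|a-b/q|<q^{-\mu}$ holds for infinitely many pairs of integers $(b,q)$ with $q\ge1$. We do not require the pairs to be coprime, so rational numbers have $\mu=\infty$. Almost every number has $\mu=2$, and every value in $[2,\infty]$ occurs \citep{Bu04}.

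\begin{cor}\label{corexp}
Let $\mu=\mu(F_0(t_0))$. For $d=d_L$ and for $d=d_K$,
$$\limsup_{n\to\infty}\frac{\log R_n(d)}{\log n}=-\min\left\{\frac{\beta-1}{2\beta+1},\ \frac13+\frac1{3\mu}\right\}.$$
The same identity holds for the maximal risk of $H_n^*$ over $\mathcal N_n$. The upper limit is a limit if $F_0(t_0)$ is rational or $\mu=2$.
\end{cor}

Thus, for $2<\mu<\infty$, smoothness beyond $\beta=(4\mu+1)/(\mu-2)$ does not improve the exponent. For rational values the threshold is $\beta=4$. Above it we can identify the constant.

\begin{theorem}\label{thmconst}
Let $\beta>4$, let $F_0(t_0)=b/q$ in lowest terms, and compute $w$ at $F_0$. Then
$$n^{1/3}R_n(d_K)\to\frac{w(0)}{2q},\qquad
\sup_{F\in\mathcal N_n}E_F\left|n^{1/3}\|H_n^*-H_n\|-\frac{w(0)}{2q}\right|\to0.$$
\end{theorem}

\subsection{Comparison with the limit law and choice of the kernel}\label{Comp}

The limit \eqref{limit} ignores the curvature of $F$, and this costs $n^{-1/3}$ at every value of $F(t_0)$.

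\begin{prop}\label{propchern}
Fix $F_0,F_1\in\mathcal F(\beta,L)$ with $F_1(t)=F_0(t)+s(t-t_0)^2$ near $t_0$, where $s>0$. Then $d_L(H_{n,F_0},H_{n,F_1})\ge csn^{-1/3}$ on $\Omega_n$, and the same bound holds for the unconditional laws.
\end{prop}

The two distributions have the same $\kappa$, so the law of $\kappa\mathbb C$ has error at least of order $n^{-1/3}$ for one of them. If $\beta>4$ and $\mu<\infty$, the bootstrap error is polynomially smaller for both.

As an example, take the simulation model of \cite{SX13}, with $F$ standard exponential and $G$ uniform on $[0,2]$. Their target $F(1)=1-1/e$ has irrationality exponent $2$, by Euler's continued fraction for $e$. For every $\varepsilon>0$, a kernel of sufficiently high order therefore gives bootstrap error $O(n^{-1/2+\varepsilon})$ at $t_0=1$. At the median $t_0=\log2$ of the same distribution, the error is asymptotic to $w(0)n^{-1/3}/4$ for every choice of $\beta>4$.

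The biweight kernel used by Sen and Xu satisfies our conditions for $\beta\le3$. For $\beta=3$, the bandwidth $n^{-1/7}$ gives the optimal rate $n^{-2/7}$ up to logarithms. Our tuning uses $\beta$, and we do not study adaptation. The lower bounds concern the estimation of a distribution function. They make no claim about the coverage error of confidence intervals.

\section{Appendix: Proof of Theorems}

Put $\ep=n^{-1/3}$, $\ell=\log n$ and $N=\lceil\ep^{-2}\ell^2\rceil$. We write $A\lesssim B$ for $A\le C\ell^CB$. The symbol $O(\cdot)$ hides no logarithms. The distance from $y$ to the nearest integer is $\langle y\rangle$. By Pinsker's inequality, two Bernoulli product laws with parameters bounded away from $0$ and $1$ satisfy
\begin{equation}\label{tv}
\TV\le C\Big\{\sum\nolimits_i(p_i-p_i')^2\Big\}^{1/2}.
\end{equation}

\subsection{Reduction to two random walks}

Label the observation times as $\dots<\tau_{-1}<\tau_0\le t_0<\tau_1<\cdots$. Let $\Omega_n$ be the event that $\tau_{-N},\dots,\tau_N$ exist, that their spacings are at most $\ell^2/n$, and that
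$$|\tau_i-t_0-i/\{ng(t_0)\}|\le\ep^2\ell^5,\qquad|i|\le N.$$
By Bernstein's inequality and the Lipschitz property of $g$, $P(\Omega_n^c)$ is negligible.

Let $p=(p_i)$ be a nondecreasing array in $[0,1]$, indexed by a finite interval of integers containing $[-N,N]$. Call it \emph{regular} if, for a fixed small $c_0>0$ and indices in $[-N,N]$,
$$c_0\le p_0\le1-c_0,\qquad p_{i+1}-p_i\le\frac{\ell^2}{c_0n},\qquad
\frac{c_0|i|}n-\ep\le|p_i-p_0|\le\frac{|i|}{c_0n}+\ep.$$
We decrease $c_0$ when necessary. On $\Omega_n$ the array $p_i=F(\tau_i)$ is regular. We write $p+\delta$ for $(p_i+\delta)_{|i|\le N}$.

For independent $Y_i\sim\mbox{Bernoulli}(p_i)$, let $\bar Y_{i,j}$ be the mean of $Y_i,\dots,Y_j$, and put
$$\hat\theta=\max_{i\le0}\min_{j\ge0}\bar Y_{i,j},\qquad\Psi_p(a)=P(\hat\theta\le a).$$
When $p_i=F(\tau_i)$, the max-min formula for isotonic regression shows that $\hat\theta$ has the conditional law of $\tilde F_n(t_0)$. The sign function commutes with maxima and minima, so $\hat\theta-a$ has the same sign, possibly zero, as
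$$D=Y_0-a+M_--M_+,$$
where
$$M_+=\max_{k\ge0}S_k,\qquad S_k=\sum_{i=1}^k(a-Y_i),\qquad M_-=\max_{k\ge0}\sum_{i=1}^k(Y_{-i}-a).$$
Statements about $M_+$ transfer to $M_-$ on replacing $(Y_i,a)$ by $(1-Y_{-i},1-a)$.

\begin{lemma}\label{loc}
For a regular array, $P(|\hat\theta-p_0|\ge\ep\ell)$ is negligible. If $|a-p_0|\le\ep\ell$, then $\sum_{k\ge N}kP(S_k\ge0)$ is negligible, uniformly in the length of the array.
\end{lemma}

\begin{proof}
With $j=\lceil\ep^{-2}\rceil$ we have $\hat\theta\le\max_{i\le0}\bar Y_{i,j}$, and all these means have expectation at most $p_0+C\ep$. Hoeffding's inequality bounds the upper tail by $\sum_{k\ge j}\exp(-ck\ep^2\ell^2)$. The lower tail is symmetric. For $k\ge N$, regularity and monotonicity give $ES_k\le-ck\ep\ell^2$. Hence $P(S_k\ge0)\le\exp(-ck\ep^2\ell^4)$.
\end{proof}

It follows that deleting the entries with $|i|>N$ changes $\Psi_p$ negligibly in supremum norm. From now on $D$ is considered only for regular $p$ and $|a-p_0|\le\ep\ell$, and we define it using the infinite array with $p_{\pm i}=p_{\pm N}$ for $i>N$. By Lemma~\ref{loc}, $D$ is integrable, and $P(D\le0)$ and $P(D=0)$ differ negligibly from $\Psi_p(a)$ and $P(\hat\theta=a)$. With this convention $\sup_i|p_i-a|\lesssim\ep$.

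\subsection{The characteristic function of $D$}

Call the walk with independent steps $a-\mbox{Bernoulli}(a)$ the \emph{centred walk}, and denote its law by $P_a$. Let $V_+$ be its first strictly positive value and $-V_-$ its first strictly negative value. Then $0<V_\pm\le1$. For $j\ge0$, put
$$M^{(j)}=\sup_{k\ge0}\sum_{i=j+1}^{j+k}(a-Y_i),$$
so that $M^{(0)}=M_+$.

\begin{lemma}\label{renew}
If $V_+$ is independent of $M^{(j)}$, then $\TV(M^{(j)},M^{(j)}+V_+)\lesssim\ep$, uniformly in $j\ge0$.
\end{lemma}

\begin{proof}
Let $\nu$ be the first time that the walk defining $M^{(j)}$ is strictly positive. We first note that
\begin{equation}\label{ruin}
P_a(\nu>k)\le Ck^{-1/2}.
\end{equation}
Indeed, for $v\ge1$, optional stopping shows that the centred walk leaves $[-v,0]$ at the bottom with probability at most $1/v$, and that its mean exit time is at most $Cv$. So $P_a(\nu>k)\le1/v+Cv/k$, and we take $v=\sqrt k$.

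Choose $m=2^R\in[\ep^{-2},2\ep^{-2})$ and consider the path stopped at $\nu\wedge m$. Change the Bernoulli parameters to $a$, first for step $1$ and then successively for the blocks of steps $(2^r,2^{r+1}]$, $0\le r<R$. The first change alters the law by $\lesssim\ep$. A later block affects the stopped path only if $\nu>2^r$, an event determined by steps that are already centred. By \eqref{tv} and \eqref{ruin}, changing it alters the law by at most
$$C2^{-r/2}\cdot2^{r/2}\sup_i|p_i-a|\lesssim\ep.$$
There are $O(\ell)$ blocks. Thus the law of the stopped path is within $\lesssim\ep$ of its law under $P_a$ in total variation. In particular, $P(\nu>m)\lesssim\ep$.

The parameter sequences defining $M^{(j)}$ and $M^{(j+k)}$ differ in at most $N$ places, and by $\lesssim k/n$ in each. So \eqref{tv} gives
$$\TV(M^{(j)},M^{(j+k)})\lesssim k\sqrt N/n\lesssim k\ep^2.$$
On $\{\nu=k\}$, $M^{(j)}$ is the position of the walk at time $k$ plus $M^{(j+k)}$, and $M^{(j+k)}$ is independent of the first $k$ steps. Use this decomposition for $k\le m$. First replace the law of the stopped path by its centred version, and then replace $M^{(j+k)}$ by an independent copy of $M^{(j)}$. The total error, including the event $\nu>m$, is $\lesssim\ep+\ep^2E_a(\nu\wedge m)\lesssim\ep$ by \eqref{ruin}. The resulting law is that of $V_++M^{(j)}$.
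\end{proof}

Write $\Phi(\xi)=Ee^{\ii\xi D}$ and $\varphi_\pm(\xi)=Ee^{\ii\xi M_\pm}$. In the next lemma, primes denote the same objects for the pair $(p+\delta,a+\delta)$.

\begin{lemma}\label{four}
(i) For $|u|\le\pi$ and every integer $k$,
$$|\varphi_\pm(u)|\lesssim\frac\ep{|u|},\qquad|\Phi(2\pi k+u)|\lesssim\frac{\ep^2}{u^2+\langle ka\rangle}.$$
Consequently $A_k:=\int_{-\pi}^\pi|\Phi(2\pi k+u)|\,du\lesssim\min\{\ep,\ep^2\langle ka\rangle^{-1/2}\}$.

(ii) If $p+\delta$ is also regular, then $\int_{-\pi}^\pi|\Phi(u)-\Phi'(u)|\,|u|^{-1}du\lesssim|\delta|+n^{-1}$.
\end{lemma}

\begin{proof}
(i) Let $\chi$ be the characteristic function of a centred step, and let $\chi_\pm$ be that of $V_\pm$. The Wiener--Hopf factorization \citep[Section XVIII.3]{F71} states that
$$1-\chi(\xi)=(1-\zeta)\{1-\chi_+(\xi)\}\{1-\chi_-(-\xi)\}$$
for a constant $\zeta\in[0,1)$. Lemma~\ref{renew} gives $|\varphi_\pm(\xi)|\,|1-\chi_\pm(\xi)|\lesssim\ep$ for all $\xi$. Multiplying the two bounds, we obtain
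$$|\Phi(\xi)|\,|1-\chi(\xi)|\lesssim\ep^2.$$
Now $\chi(2\pi k+u)=e^{2\pi\ii ka}\chi(u)$ and $|\chi(u)|^2=1-2a(1-a)(1-\cos u)$. Hence $|1-\chi(2\pi k+u)|$ is at least $cu^2$, and also at least $4\langle ka\rangle-u^2/8$. It is therefore at least $c(u^2+\langle ka\rangle)$. This proves the bound on $\Phi$. The bound on $A_k$ follows by integration, using also $|\Phi|\le1$. Finally, since $|1-\chi_\mp(u)|\le|u|$, the factorization gives $|1-\chi_\pm(u)|\ge c|u|$, which proves the bound on $\varphi_\pm$.

(ii) The last bound holds for every $M^{(j)}$. Esseen's concentration inequality states that $\sup_yP(|M-y|\le1)\le C\int_{-1}^1|Ee^{\ii uM}|\,du$ for any random variable $M$ \citep[Chapter III]{P75}. It gives the first of the estimates
\begin{equation}\label{conc}
\sup_yP(|M^{(j)}-y|\le1)\lesssim\ep,\qquad\sup_y\big|E[e^{\ii uM^{(j)}};M^{(j)}>y]\big|\lesssim\ep/|u|.
\end{equation}
For the second, apply Lemma~\ref{renew} to the function $z\mapsto e^{\ii uz}\mathbf 1_{z>y}$. Together with the first estimate, it shows that $1-\chi_+(u)$ times the expectation has modulus $\lesssim\ep$.

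We now use Lindeberg's method. For $j=1,\dots,N$ in turn, replace the step $Z=a-Y_j$ by $Z'=a+\delta-Y_j'$. These steps lie in $[-1,1]$, have the same mean, and can be coupled so that $E|Z-Z'|\le2|\delta|$. Since $z\mapsto e^{\ii uz}-\ii uz$ is $u^2$-Lipschitz on $[-1,1]$,
$$|Ee^{\ii uZ}-Ee^{\ii uZ'}|\le2|\delta|u^2.$$
Condition on the earlier steps. If the $j$th step equals $z$, the supremum of the walk is $s+\max\{y,z+M^{(j)}\}$, where $s$ and $y$ are now constants. Split the expectation according as $M^{(j)}$ lies above, below or in $[y-1,y+1]$. For $|z|\le1$ this gives
$$Ee^{\ii u\max\{y,z+M^{(j)}\}}=e^{\ii uz}E[e^{\ii uM^{(j)}};M^{(j)}>y+1]+\mbox{constant}+\phi(z),$$
where $\phi$ has Lipschitz constant $\lesssim|u|\ep$ by \eqref{conc}. By \eqref{conc} again, each replacement changes the characteristic function by $\lesssim|\delta||u|\ep$.

After $N$ replacements, the supremum differs negligibly in $L^1$ from $M_+'$, because the Hoeffding bound of Lemma~\ref{loc} also applies to the mixed walk. Thus
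$$|\varphi_\pm(u)-\varphi_\pm'(u)|\lesssim|u|(|\delta|/\ep+n^{-1}).$$
The factor of $\Phi$ that comes from $Y_0-a$ changes by at most $2|\delta||u|$. Using (i) for the remaining factor, we get
$$|\Phi(u)-\Phi'(u)|/|u|\lesssim|\delta|+n^{-1}+|\delta|\ep^{-1}\min\{1,\ep/|u|\}.$$
Integration proves (ii).
\end{proof}

We next separate the low frequencies from the rest. Define
$$\Gamma_p(a)=\frac12-\frac1{2\pi}\int_{-\pi}^\pi\frac{\operatorname{Im}\Phi(u)}u\,du,\qquad
\Lambda_p(a)=\frac1{2\pi}\int_{-\pi}^\pi\Phi(u)\,du.$$
Let $e_p(a)$ be the larger of $|P(D\le0)-\Gamma_p(a)|$ and $|P(D<0)-\Gamma_p(a)|$. Lemma~\ref{four}(ii) gives
\begin{equation}\label{shift}
|\Psi_p(a)-\Psi_{p+\delta}(a+\delta)|\le e_p(a)+e_{p+\delta}(a+\delta)+C\ell^C(|\delta|+n^{-1}).
\end{equation}

\begin{lemma}\label{inv}
(i) Let $0<z\le1$ and let $k_0\ge1$ be an integer. If $\langle ka\rangle\ge z$ for $1\le k<k_0$, then $e_p(a)\lesssim\ep/k_0+\ep^2z^{-1/2}$. In particular, $e_p(a)\lesssim\ep$ always.

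(ii) Fix a reduced fraction $b/q$. Uniformly in $p$ and $a$,
$$e_p(a)\le\begin{cases}|\Lambda_p(a)|/(2q)+o(\ep),&|a-b/q|\le n^{-3/5},\\ o(\ep),&n^{-3/5}<|a-b/q|\le2\ep\ell.\end{cases}$$
\end{lemma}

\begin{proof}
Let $0<y\le1$, and let $U$ be uniform on $[-y,y]$ and independent of $D$. Both $P(D<0)$ and $P(D\le0)$ lie between the two numbers
$$P(D+U\le\pm y)=\frac12-\frac1{2\pi}\int_{\mathbb R}\operatorname{Im}\{e^{\mp\ii\xi y}\Phi(\xi)\}\frac{\sin\xi y}{\xi^2y}\,d\xi.$$
On $[-\pi,\pi]$ we have $e^{\mp\ii\xi y}\sin(\xi y)/(\xi y)=1\mp\ii\xi y+O(\xi^2)$. By Lemma~\ref{four}(i),
\begin{equation}\label{mom}
\int_{-\pi}^\pi|u|\,|\Phi(2\pi k+u)|\,du\lesssim\ep^2\qquad\mbox{for every }k.
\end{equation}
Therefore
\begin{equation}\label{smooth}
e_p(a)\le y|\Lambda_p(a)|+C\ell^C\ep^2+C\int_\pi^\infty|\Phi(\xi)|\frac{|\sin\xi y|}{\xi^2y}\,d\xi.
\end{equation}

(i) Take $y=1/n$. The last term is at most $C\sum_{1\le k\le n^2}A_k/k+C/n$. The $k$ with $\langle ka\rangle\ge z/2$ contribute $\lesssim\ep^2z^{-1/2}$. The remaining $k$ are at least $k_0$. Any two of them differ by at least $k_0$, since $\langle(k-k')a\rangle<z$. They therefore contribute $\lesssim\ep\sum_{j\le n^2}(jk_0)^{-1}\lesssim\ep/k_0$.

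(ii) In both cases, $\langle ka\rangle\ge1/(2q)$ if $k\le n^{1/4}$ and $q\nmid k$, while $\langle ka\rangle=k|a-b/q|$ if $k\le n^{1/4}$ and $q\mid k$. The second case follows from (i) with $k_0=\lceil n^{1/4}\rceil$ and $z=n^{-3/5}$.

In the first case take $y=1/(2q)$ in \eqref{smooth}, and consider the range $\xi=2\pi k+u$, $|u|\le\pi$. If $q\mid k$, then $|\sin\xi y|\le|u|y$, so this range contributes $\lesssim\ep^2/k^2$ by \eqref{mom}. If $q\nmid k$ and $k\le n^{1/4}$, then $A_k\lesssim\ep^2$ and the same bound holds. All other $k$ together contribute $\lesssim\ep n^{-1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmatom}}

Call a regular array \emph{nearly linear}, with parameters $\alpha$ and $\lambda\in[c_0,1/c_0]$, if
$$|p_i-\alpha-\lambda i/n|\le\ep n^{-c_0},\qquad|i|\le N.$$
Since $\beta>1$, on $\Omega_n$ the array $F(\tau_i)$ is nearly linear with $\alpha=F(t_0)$ and $\lambda$ as in \eqref{par}. In general put $\sigma^2=\alpha(1-\alpha)$, and define $\kappa$ and $w$ by \eqref{par} and \eqref{wdef}.

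\begin{lemma}\label{BM}
The function $w$ is finite, positive and continuous in $(x,\sigma,\lambda)$. For a nearly linear array and $a=\alpha+\ep x$ with $|x|\le B$,
$$\Psi_p(a)=P(\kappa\mathbb C\le x)+O(n^{-c}),\qquad\Lambda_p(a)=\ep\{w(x)+O(n^{-c})\}.$$
\end{lemma}

\begin{proof}
We use the inequality of \cite{Sa85}: independent centred variables $\xi_i$ can be coupled with independent centred normal variables $\xi_i'$ of the same variances so that
$$E\max_k\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|^3\le C\sum_iE|\xi_i|^3.$$
Apply it to $p_i-Y_i$, $1\le i\le N$. After multiplication by $\ep$, the expected maximal error is $O(\ep N^{1/3})$. Rescaling the normal variables to variance $\sigma^2$ and interpolating them by a Brownian motion adds an error $\lesssim\ep$. For $t=k\ep^2$ and $k\le N$,
$$\ep ES_k=xt-\lambda t^2/2+O(n^{-c}).$$
Later times contribute negligibly to both suprema. The same holds on the left. Hence there is a coupling with
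\begin{equation}\label{couple}
E|\ep M_\pm-\mathcal M_\pm|\le Cn^{-c}.
\end{equation}

Apply \eqref{couple} and Lemma~\ref{four}(i) to the exactly linear array $\alpha+\lambda i/n$. For all large $n$ and $|v|\le\pi n^{1/3}$,
$$|Ee^{\ii v\mathcal M_\pm}|\le C\ell^C/|v|+C|v|n^{-c}.$$
The left side does not depend on $n$. Choosing $n$ to be a sufficiently large fixed power of $|v|$, rounded up, bounds it by $C|v|^{-3/4}$. So $\mathcal M_\pm$ have square integrable densities, and the characteristic function $\Phi_\infty$ of $\mathcal D=\mathcal M_--\mathcal M_+$ is $O(|v|^{-3/2})$. Thus $\mathcal D$ has a bounded density. Parseval's identity gives $w(x)=(2\pi)^{-1}\int\Phi_\infty$, and continuity of $w$ follows by dominated convergence.

By the Cameron--Martin theorem, the maximum over $[0,1]$ in \eqref{wdef} has a law equivalent to Lebesgue measure on $(0,\infty)$. Given the path on $[0,1]$, this maximum equals $\mathcal M_\pm$ with positive probability, almost surely. Hence $\rho_\pm>0$ almost everywhere on $(0,\infty)$, and $w>0$.

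The event $\mathcal D\le0$ says that the two-sided process $\sigma W(t)+xt-\lambda t^2/2$ is maximized on $[0,\infty)$. Its maximizer is distributed as $(x+\kappa\mathbb C)/\lambda$, and $\mathbb C$ is symmetric. So $P(\mathcal D\le0)=P(\kappa\mathbb C\le x)$. The first estimate now follows from \eqref{couple} and the bounded density of $\mathcal D$.

For the second, write $\Lambda_p(a)/\ep=(2\pi)^{-1}\int_{|v|\le\pi/\ep}\Phi(\ep v)\,dv$. On $|v|\le n^{c/4}$, \eqref{couple} gives $|\Phi(\ep v)-\Phi_\infty(v)|\le C|v|n^{-c}$. Outside this range use $|\Phi(\ep v)|\lesssim v^{-2}$ and $|\Phi_\infty(v)|\le C|v|^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmatom}]
For $a=b/q$ the variable $qD$ is an integer, so
$$P(D=0)=\frac1{2\pi q}\int_{-\pi}^{2\pi q-\pi}\Phi(\xi)\,d\xi=\frac{\Lambda_p(a)}q+O\Big(\frac1q\sum_{k=1}^{q-1}A_k\Big).$$
Since $b$ and $q$ are coprime, $\sum_{k=1}^{q-1}\langle ka\rangle^{-1/2}\le2\sum_{1\le j\le q/2}(q/j)^{1/2}\le Cq$. The remainder is thus $\lesssim\ep^2$ by Lemma~\ref{four}(i). Lemma~\ref{BM} evaluates the main term.
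\end{proof}

\subsection{Proofs of Theorem~\ref{thmlower} and Proposition~\ref{propchern}}

We must detect changes in $\Psi_p$ that are much smaller than the error in Lemma~\ref{BM}, so we differentiate. For an array indexed by $[-N,N]$, put $\omega_i=-\partial\Psi_p(a)/\partial p_i$. These numbers are nonnegative because $\hat\theta$ is nondecreasing in each $Y_i$. Let $f_\kappa$ be the density of $\kappa\mathbb C$, which is continuous and positive \citep{G89}.

\begin{lemma}\label{infl}
Under the conditions of Lemma~\ref{BM}, uniformly,
$$\ep\sum_i\omega_i=f_\kappa(x)+o(1),\qquad\frac1n\sum_ii\,\omega_i=\frac{xf_\kappa(x)}{3\lambda}+o(1).$$
\end{lemma}

\begin{proof}
Let $v_i=\ep$ for all $i$, or $v_i=i/n$ for all $i$. The second derivative of $s\mapsto\Psi_{p+sv}(a)$ is $E[\mathbf 1_{\hat\theta\le a}\sum_{i\ne j}Z_iZ_j]$, where $Z_i=v_i(Y_i-EY_i)/\operatorname{var}Y_i$. By the Cauchy--Schwarz inequality, its modulus is at most $C\sum v_i^2\lesssim1$ for $0\le s\le1$. So the derivative at $0$ differs by $o(1)$ from the difference quotient with step $s=n^{-c/2}$, where $c$ is the constant of Lemma~\ref{BM}. That lemma evaluates the quotient up to $o(1)$. In the first case $x$ becomes $x-s$ and $\kappa$ changes by $O(s\ep)$. In the second case $\lambda$ becomes $\lambda+s$. Differentiating $P(\kappa\mathbb C\le x)$ gives the result.
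\end{proof}

In particular, on $\Omega_n$, for $p_i=F(\tau_i)$ with $F\in\mathcal F(\beta,2L)$ and for $x\in[1,2]$,
\begin{equation}\label{sens}
\sum_i\omega_i\le C/\ep,\qquad\sum_i(\tau_i-t_0)\omega_i\ge c.
\end{equation}
We also use the following fact about distribution functions:
\begin{equation}\label{levy}
H^{(0)}-H^{(1)}\ge v\mbox{ on }[1,2]\quad\Longrightarrow\quad d_L(H^{(0)},H^{(1)})\ge v/2.
\end{equation}
To see it, integrate $H^{(0)}(x)\le H^{(1)}(x+z)+z$ over $[1,2]$, for $z$ greater than the L\'evy distance.

\medskip
\begin{proof}[Proof of Proposition~\ref{propchern}]
By \eqref{sens} and the Cauchy--Schwarz inequality, $\sum_i(\tau_i-t_0)^2\omega_i\ge c\ep$. Integrating along the segment from $F_0$ to $F_1$ gives $H_{n,F_0}-H_{n,F_1}\ge cs\ep$ on $[1,2]$. Apply \eqref{levy}, before or after averaging over $\mathbf T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmlower}]
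We use Le Cam's two point method. Suppose that the laws of the data under $F_0$ and some $F\in\mathcal N_n$ are within $1/4$ in total variation. Suppose also that $d_L(H_{n,F_0},H_{n,F})\ge z$ on a set of designs of probability at least $3/4$. Integrating the triangle inequality against the minimum of the two laws gives $R_n(d_L)\ge z/4$. The same argument applies to $\bar H_n$. We construct two alternatives.

\emph{Changing the slope.} Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(s)=s$ for $|s|\le1/2$. Put
$$F(t)=F_0(t)+c_1h^\beta\psi\{(t-t_0)/h\}.$$
For small $c_1$ this belongs to $\mathcal N_n$, and the Kullback--Leibler divergence between the samples is at most $Cc_1^2nh^{2\beta+1}=Cc_1^2$. On $\Omega_n$ we have $F(\tau_i)-F_0(\tau_i)=c_1r_n(\tau_i-t_0)$ for $|i|\le N$. Integrating \eqref{sens} gives $H_{n,F_0}-H_{n,F}\ge cr_n$ on $[1,2]$. By \eqref{levy} we obtain the lower bound $cr_n$ for both targets.

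\emph{Moving an atom.} Let $q=Q(F_0(t_0),\ep)$ and let $b/q$ be a corresponding fraction, which is necessarily reduced. We may assume $q\le n^{1/6}$, since otherwise $\ep/q\le n^{-1/2}\le r_n$. Take a fixed smooth $\psi_0$ with support in the interior of $I$ and $\psi_0(t_0)=1$. Put
\begin{equation}\label{family}
F_\theta=F_0+\theta\psi_0,\qquad0\le\theta\le c_1n^{-1/2}.
\end{equation}
These functions belong to $\mathcal N_n$, and the divergence is again at most $Cc_1^2$. By Theorem~\ref{thmatom}, on $\Omega_n$ the law $H_{n,F_\theta}$ has an atom of mass at least $m_n=c\ep/q$ at
$$x_\theta=\{b/q-F_0(t_0)-\theta\}/\ep.$$
So does $\bar H_{n,F_\theta}$, after decreasing $c$. As $\theta$ varies, $x_\theta$ covers an interval $(x,x+y]\subset[-2,2]$ of length $y=c_1n^{-1/6}$.

We claim that, on $\Omega_n$, $H_{n,F_0}$ gives this interval mass at most $Cy$. Let $p_i=F_0(\tau_i)$ and $a=F_0(t_0)+\ep x$. By \eqref{shift} and Lemma~\ref{inv}(i), the mass is
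$$\Psi_p(a+\ep y)-\Psi_p(a)=\Psi_p(a+\ep y)-\Psi_{p+\ep y}(a+\ep y)+O(\ep\ell^C).$$
This is at most $Cy$ by the first estimate of Lemma~\ref{infl}, proving the claim.

Put $z=c_2m_n$ with $c_2<1/4$ small. The interval contains at least $y/(4z)$ disjoint closed subintervals of length $2z$. One of them has $\bar H_{n,F_0}$-mass at most $Cz$. Choose $\theta$ so that $x_\theta$ is its midpoint. If $c_2$ is small enough, this mass is at most $m_n/2$, and by Markov's inequality so is its $H_{n,F_0}$-mass with probability at least $0.9$. In that event, a L\'evy distance below $z$ would bound the atom at $x_\theta$ by $m_n/2+2z<m_n$, which is impossible on $\Omega_n$. The two point method gives the lower bound $c\ep/q$ for both targets.
\end{proof}

\subsection{Proofs of Theorem~\ref{thmupper} and Corollary~\ref{corexp}}

The next lemma is a uniform version of the linearization of the SMLE in \cite{GJW10}. We derive it from a bound of Kiefer--Wolfowitz type; compare \cite{DL14}.

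\begin{lemma}\label{smle}
Outside an event of negligible probability, for $j=0,1$ and $|t-t_0|\le\eta/8$,
\begin{equation}\label{lin}
\check F_n^{(j)}(t)=(K_h*F)^{(j)}(t)+\frac1n\sum_{i=1}^n\frac{K_h^{(j)}(t-T_i)}{g(T_i)}\{\Delta_i-F(T_i)\}+O\Big(\frac{\ep^2\ell^C}{h^{1+j}}\Big),
\end{equation}
where terms with $|t-T_i|>h$ are zero, and $|\check F_n^{(j)}(t)-F^{(j)}(t)|\lesssim r_n$.
\end{lemma}

\begin{proof}
Let $G_n$ be the empirical law of the $T_i$. By the inequalities of Hoeffding and Bernstein and a union bound, two statements hold outside an event of negligible probability. First, the sum of $\Delta_i-F(T_i)$ over any $k$ consecutive observation times has modulus at most $\ell\sqrt k$. Second, $|G_n(J)-G(J)|\lesssim(|J|/n)^{1/2}+1/n$ for all intervals $J\subset I$.

In the max-min formula for $\tilde F_n(t)$, fix one endpoint at $t+\ep$ or at $t-\ep$. This gives $|\tilde F_n(t)-F(t)|\lesssim\ep$ for $|t-t_0|\le\eta/2$. Since $f\ge1/L$, every interval of constancy of $\tilde F_n$ that meets $I'=[t_0-\eta/4,t_0+\eta/4]$ has length $\lesssim\ep$. The residuals $\Delta_i-\tilde F_n(T_i)$ sum to zero over each maximal such interval. Over a subinterval of it, their sum has modulus $\lesssim n\ep^2$. Hence, for all intervals $J\subset I'$,
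$$\Big|\int_J(\tilde F_n-F)\,dG_n-\frac1n\sum_{T_i\in J}\{\Delta_i-F(T_i)\}\Big|\lesssim\ep^2.$$
Here $G_n$ may be replaced by $G$. Indeed, cut $J$ into $O(1/\ep)$ pieces of length at most $\ep$. On each piece, $\tilde F_n-F$ has supremum norm and variation $\lesssim\ep$, while $|G_n-G|\lesssim\ep^2$ on subintervals. Each piece therefore contributes an error $\lesssim\ep^3$.

The function $s\mapsto K_h^{(j)}(t-s)/g(s)$ has variation $O(h^{-1-j})$, so integration by parts yields \eqref{lin}. Summation by parts bounds the average in \eqref{lin} by $\lesssim h^{-1-j}(h/n)^{1/2}\le r_n$. The moment conditions on $K$ bound the bias by $Ch^{\beta-1}=Cr_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmupper}]
(i) Work on $\Omega_n$ and the event of Lemma~\ref{smle}. Then $F_n=\check F_n$ on a fixed neighbourhood of $t_0$, and its slope there lies between two positive constants. Put
$$\delta=F_n(t_0)-F(t_0),\qquad p_i=F(\tau_i),\qquad p_i^*=F_n(\tau_i).$$
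The arrays $p$, $p+\delta$ and $p^*$ are regular, and
\begin{equation}\label{pilot}
|\delta|\lesssim r_n,\qquad\max_{|i|\le N}|p_i^*-p_i-\delta|\lesssim\ep r_n.
\end{equation}
By \eqref{tv} and Lemma~\ref{loc}, $\|\Psi_{p^*}-\Psi_{p+\delta}\|\lesssim r_n$. For $a=F(t_0)+\ep x$ we have $H_n(x)=\Psi_p(a)$ and $H_n^*(x)=\Psi_{p^*}(a+\delta)$. If $|a-p_0|\le\ep\ell$, then \eqref{shift} gives
\begin{equation}\label{master}
|H_n^*(x)-H_n(x)|\le e_p(a)+e_{p+\delta}(a+\delta)+C\ell^Cr_n.
\end{equation}
For other $a$, the left side is $\lesssim r_n$ by Lemma~\ref{loc}.

If $\beta\le4$, then $\ep\le r_n$ and Lemma~\ref{inv}(i) finishes the proof. If $\beta>4$, then $\delta=o(\ep)$, so both $a$ and $a+\delta$ are within $2\ep\ell$ of $F(t_0)$. They are at distance at least $\ep$ from every fraction with denominator below $k_0=Q(F(t_0),3\ep\ell)$. Lemma~\ref{inv}(i) with $z=\ep$ bounds the first two terms of \eqref{master} by $\lesssim\ep/k_0+n^{-1/2}$. Finally, $n^{-1/2}\le r_n$.

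(ii) Fix data for which Lemma~\ref{smle} and the assumption on $\hat G$ hold. With independent uniform variables $U_i$, generate a fresh design from $G$ and the bootstrap design as
$$G^{-1}\big((G(t_0)+U_i)\bmod1\big),\qquad\hat G^{-1}\big((\hat G(t_0)+U_i)\bmod1\big).$$
Label them $\tau_i$ and $\tau_i^*$ as before. When the fresh design lies in $\Omega_n$, we have $G(\tau_i)-G(t_0)=\hat G(\tau_i^*)-\hat G(t_0)$ for $|i|\le N$. So the two sets of spacings are comparable and $|\tau_i^*-\tau_i|\lesssim\ep r_n$. The array $p_i^*=F_n(\tau_i^*)$ is thus regular and satisfies \eqref{pilot}. Apply the argument of (i) and average over the $U_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corexp}]
Put $a_0=F_0(t_0)$. For $F\in\mathcal N_n$ we have $Q(F(t_0),3\ep\ell)\ge Q(a_0,4\ep\ell)$. If $\mu<\mu'<\infty$, then $|a_0-b/q|\ge cq^{-\mu'}$ for all fractions, and so $Q(a_0,4\ep\ell)\ge c(\ep\ell)^{-1/\mu'}$. If $\mu=\infty$, use $Q\ge1$. Theorem~\ref{thmupper} then gives the upper bound.

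If $0<\mu'<\mu$, there are arbitrarily large $q$ with $|a_0-b/q|<q^{-\mu'}$ for some $b$. For $n=\lfloor q^{3\mu'}\rfloor$ this gives $Q(a_0,\ep)\le(2n)^{1/(3\mu')}$. Theorem~\ref{thmlower} gives the lower bound along these $n$. No subsequence is needed if $a_0$ is rational, since $Q$ is then bounded, or if $\mu=2$, since the term $r_n$ then determines the exponent.
\end{proof}

\subsection{Proof of Theorem~\ref{thmconst}}

Uniformly over $\mathcal N_n$, we have $F(t_0)-b/q=o(\ep)$, and $f(t_0)\to f_0(t_0)$ because the densities are equicontinuous on $I$. Put $m_n=\ep w(0)/q$. By Theorem~\ref{thmatom}, on $\Omega_n$ the function $H_{n,F}$ has a jump of size $m_n+o(\ep)$ at $x_F=\{b/q-F(t_0)\}/\ep$.

\medskip
\begin{proof}[Proof of the lower bound]
Let $\hat H$ be any estimator, and use the family \eqref{family}. The distribution function $E_{F_0}\hat H$ has at most countably many jumps, so we can choose $\theta$ such that it is continuous at $x_\theta$. Then $\hat H$ is almost surely continuous at $x_\theta$ under $F_0$. By absolute continuity the same holds under $F_\theta$. Hence $\|\hat H-H_{n,F_\theta}\|\ge m_n/2-o(\ep)$ almost surely on $\Omega_n$, and $R_n(d_K)\ge m_n/2-o(\ep)$.
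\end{proof}

\begin{proof}[Proof of the statement about $H_n^*$]
Use the event and notation from the proof of Theorem~\ref{thmupper}(i). Since $\beta>4$, the last term of \eqref{master} is $o(\ep)$, and so is $\delta$. By Lemmas~\ref{inv}(ii) and~\ref{BM},
\begin{align*}
e_p(a)&\le\tfrac12m_n\mathbf 1\{|a-b/q|\le n^{-3/5}\}+o(\ep),\\
e_{p+\delta}(a+\delta)&\le\tfrac12m_n\mathbf 1\{|a+\delta-b/q|\le n^{-3/5}\}+o(\ep).
\end{align*}
Thus $\|H_n^*-H_n\|\le m_n+o(\ep)$ outside an event of negligible probability.

Suppose also that $|\delta|>2n^{-3/5}$. At most one of the two indicators is then nonzero, so $\|H_n^*-H_n\|\le m_n/2+o(\ep)$. Moreover, the jump of $H_n^*$ at $x_F$ is at most $2e_{p+\delta}(b/q+\delta)+o(\ep)=o(\ep)$. This gives the matching inequality $\|H_n^*-H_n\|\ge m_n/2-o(\ep)$.

It remains to show that $P(|\delta|\le2n^{-3/5})\to0$ uniformly over $\mathcal N_n$. By \eqref{lin}, $\delta$ is a constant, plus an average of independent centred variables, plus $O(\ep^2\ell^C/h)$. The average has standard deviation of exact order $(nh)^{-1/2}$, and its Lyapunov ratio is $O\{(nh)^{-1/2}\}$. Both $n^{-3/5}$ and $\ep^2\ell^C/h$ are $o\{(nh)^{-1/2}\}$, so the Berry--Esseen theorem gives the claim. This proves the second assertion of the theorem, which also supplies the upper bound on $R_n(d_K)$.
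\end{proof}

\end{document}
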